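# Pseudo-marginal random walk Metropolis algorithms with position-dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherlock, Thiery, Roberts and Rosenthal found the high-dimensional limits of the pseudo-marginal random walk Metropolis algorithm when the noise in the estimated target has the same law at every position. We remove that assumption. We obtain the limiting acceptance rate and jump distance, and a diffusion limit for all coordinates jointly. The target need not be a product, and the noise law need not be continuous in the position. Under second moment and spectral gap conditions the asymptotic variances also converge.

We then turn to tuning. For every noise distribution the optimal scaling is unique and lies between $2.38$ and $2\sqrt2$, which proves a conjecture of Sherlock. We find the exact worst-case efficiency of each scaling; the value $2.6$ is always more than $98.6\%$ efficient. For smooth strongly log-concave targets, the algorithms that minimise the finite-dimensional asymptotic variance converge to optimal diffusions.

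## 1. Introduction

A pseudo-marginal algorithm [3, 4] runs a Metropolis–Hastings chain with an unbiased estimate in place of the target density. Its random walk version, the PsMRWM, has two tuning parameters: the size of the proposed jumps and the effort spent on each estimate.

Sherlock, Thiery, Roberts and Rosenthal [21] analysed this choice as the dimension grows, extending the theory of [14]. Their Theorem 1 gives the limiting acceptance rate and expected squared jump distance (ESJD). Their Theorem 2 gives a Langevin limit for one coordinate of a smooth product target. For Gaussian noise in the log-target they deduce an optimal scaling of $2.562$, noise variance of $3.283$ and acceptance rate of $7.001\%$.

Three questions remain.

1. These results require the noise law to be independent of position, an assumption which Remark 1 of [21] calls unrealistic. What replaces them when it fails?
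2. Sherlock [17] conjectured that the optimal scaling is at most $2\sqrt2$ for every noise law, and proved this when the log-noise has a log-concave density. Is it true in general?
3. Section 6 of [21] asks whether the algorithms with the smallest integrated autocorrelation time converge to the optimal diffusion.

Theorems 1 and 2 below answer the first question and contain the two theorems of [21]. The limit is no longer a constant time change of a Langevin diffusion, so the ESJD no longer determines Monte Carlo error. Theorem 3 identifies the quantity that does. Theorem 4 proves the conjecture for both criteria, with position-dependent noise allowed. Corollary 1 answers the third question for smooth strongly log-concave targets.

### 1.1. The PsMRWM

Let $\pi_d$ be a probability density on $\mathbb R^d$. Its estimate at $x$ is $\pi_d(x)$ times a nonnegative random variable with mean one and law $Q^{(d)}_x$. Estimates equal to zero are allowed. We represent this variable as $\xi_d(x,U)$, where $U$ is uniform on $(0,1)$ and $\xi_d(x,\cdot)$ is the quantile function of $Q_x^{(d)}$.

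From the state $(x,u)$ the algorithm proposes $y=x+\lambda Z$, with $Z\sim N(0,I_d)$, together with a fresh uniform $u'$. It accepts the pair with probability
$$1\wedge\frac{\pi_d(y)\xi_d(y,u')}{\pi_d(x)\xi_d(x,u)}.$$
The resulting kernel $P_d$ is reversible for $\mu_d(dx,du)=\pi_d(x)\xi_d(x,u)\,dx\,du$. As in [21], the chain is started in stationarity. Its position after $k$ steps is $X_k^{(d)}$.

### 1.2. Previous related literature

The scaling analyses that followed [21], for particle Langevin [12] and delayed-acceptance [20] algorithms, keep the assumption of position-independent noise. So do the bounds of Doucet et al. [7]. Schmon et al. [16] justify the assumption in a different regime, where the dimension is fixed and the posterior concentrates. Position-dependent noise is allowed in some results of [1, 6, 18], but these give bounds or finiteness criteria rather than exact limits.

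The closest result to Theorem 4 is Theorem 1 of [17], which treats the ESJD under position-independent noise. Besides the log-concave case of the conjecture, it proves the lower bound $2.38$. It also shows that any two scalings in $[2.38,2\sqrt2]$ have an efficiency ratio above $0.70$. We replace that constant by the sharp one, $0.948\ldots$.

Our proof of the diffusion limit uses convergence of Dirichlet forms in the sense of Mosco [11]. This method was brought to optimal scaling by Zanella, Bédard and Kendall [23], and applied to dependent targets by Ning [13]. Durmus et al. [8] weakened the smoothness conditions by other means. These three papers assume that the target is evaluated exactly. We also use the forward–backward martingales of Lyons and Zheng [10], and an approximation by conditional expectations in the manner of Röckner and Zhang [15].

### 1.3. Notation

We write $\Phi$ for the standard normal distribution function and $\Lambda$ for the standard Cauchy law. For $t\in\mathbb R$ put
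$$\zeta_t=(1+it)/2,\qquad r_t=(1+t^2)/8,$$
with the convention $0^{\zeta_t}=0$. The class $\mathcal C$ consists of the smooth functions of finitely many coordinates that are bounded with all their derivatives. Constants denoted by $C$ do not depend on $d$.

## 2. The algorithm in high dimensions

### 2.1. Proposal and target

Let $X\sim\pi_d$, $Z\sim N(0,I_d)$ and two uniforms $U,U'$ be independent. Set
$$Y=X+\lambda Z,\qquad \Omega_d=\log\frac{\pi_d(Y)}{\pi_d(X)}\in[-\infty,\infty).$$

**Assumption 1.** There are constants $s_d\to\infty$ such that, for each $\ell>0$ and with $\lambda=\ell/s_d$, the variable $\Omega_d$ converges in law to $\Omega\sim N(-\ell^2/2,\ell^2)$.

Section 5.1 of [21] derives this convergence from the hypotheses of its Theorem 1. (The condition $s_d\to\infty$ is used only from Theorem 2 onwards.) It also holds, with $s_d^2=Id$, for products of any density $f$ with finite Fisher information $I$. Indeed, the family $f(x+\lambda z)\Phi'(z)$ is differentiable in quadratic mean at $\lambda=0$ with information $I$, so local asymptotic normality applies [22, Theorem 7.2].

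Throughout Section 2 we take $\lambda=\ell_d/s_d$, where $\ell_d\to\ell\in(0,\infty)$.

### 2.2. Noise in the estimate of the target

The stationary acceptance rate is $\alpha_d(\ell_d)=\mathbb E[A_d]$, where
$$A_d=\xi_d(X,U)\wedge e^{\Omega_d}\xi_d(Y,U').$$
For a law $Q$ on $[0,\infty)$ with mean one, let $\eta,\eta'\sim Q$ and $\Omega$ be independent, and define
$$a(\ell,Q)=\mathbb E[\eta\wedge e^\Omega\eta'],\qquad J(\ell,Q)=\ell^2a(\ell,Q).$$
These are the limits found in [21] when the noise law is $Q$ everywhere. If $\log\eta$ is Gaussian with variance $\sigma^2$, then $a(\ell,Q)=2\Phi(-\frac12\sqrt{\ell^2+2\sigma^2})$.

### 2.3. Expected squared jump distance

Let $T_d$ be positive definite matrices with $\operatorname{tr}(T_d^2)/(\operatorname{tr}T_d)^2\to0$, and write $\|x\|_{T_d}^2=x^\top T_dx$.

**Theorem 1.** *Let Assumption 1 hold.*

1. *If $\int_0^1|\xi_d(X,u)-\xi_d(Y,u)|\,du\to0$ in probability, then*
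$$\alpha_d(\ell_d)-\mathbb E\big[a(\ell,Q_X^{(d)})\big]\to0.$$
2. *For arbitrary noise,*
$$\frac{s_d^2}{\operatorname{tr}T_d}\,\mathbb E\big\|X_1^{(d)}-X_0^{(d)}\big\|_{T_d}^2-\ell^2\alpha_d(\ell_d)\to0.$$
3. *For arbitrary noise and $\ell'>\ell$,*
$$\limsup_{d\to\infty}\big\{\alpha_d(\ell')-e^{-(\ell'^2-\ell^2)/8}\alpha_d(\ell)\big\}\le0.$$

The condition in (1) asks only that the noise law change little over one typical proposal. Part (3) needs no such condition. Since $\ell^2e^{-\ell^2/8}$ decreases beyond $2\sqrt2$, a larger scaling never improves the limiting ESJD, however roughly the noise depends on position.

### 2.4. Diffusion limit

We now suppose that $\pi_d$ is the density of the first $d$ coordinates of a probability measure $\pi$ on $\mathbb R^{\mathbb N}$. We take $X\sim\pi$ and $Y=X_{1:d}+\lambda Z$. Functions on $\mathbb R^d$ are identified with functions on $\mathbb R^{\mathbb N}$.

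If every $\pi_d$ lies in $W^{1,1}(\mathbb R^d)$, the scores $\beta_i^{(d)}=\partial_i\pi_d/\pi_d$, $d\ge i$, form a martingale in $d$.

**Assumption 2.** Every $\pi_d$ lies in $W^{1,1}(\mathbb R^d)$, and each score martingale is bounded in $L^2(\pi)$, with limit $\beta_i$. The largest eigenvalues $\Gamma_d$ of the matrices $\operatorname{Cov}(\beta_{1:d}(X)\mid X_{1:d})$ are uniformly integrable.

Products with finite Fisher information satisfy this with $\Gamma_d=0$.

It also holds if the $\log\pi_d$ are $C^2$ with Hessians bounded in operator norm by a constant $M$. In that case $\mathbb E[(\beta_i^{(d)})^2]\le M$, and $\Gamma_d\le2M$ because, for $n>d$,
$$\operatorname{Cov}(\beta^{(n)}_{1:d}\mid X_{1:d})=\nabla^2\log\pi_d-\mathbb E[\nabla^2_{1:d}\log\pi_n\mid X_{1:d}].$$
For instance, a stationary Gaussian sequence with spectral density bounded away from zero and infinity satisfies Assumptions 1 and 2.

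Put $\iota_d(x)=\int_0^1 1\wedge\xi_d(x,u)\,du$. This is small only when the estimate at $x$ is nearly always far too low.

**Assumption 3.**

(a) The functions $\xi_d$ converge in $L^1(\pi\otimes du)$ to a function $\xi$. We write $Q_x$ for the law of $\xi(x,U)$.

(b) There are weights $\kappa_i\ge0$ with $\sum_i\kappa_i\le1$ such that $\rho_d(x)=(\sum_{i\le d}\kappa_ix_i^2)^{1/2}$ has a $\pi$-a.s. finite limit $\rho(x)$. Moreover, for each $R$ there is $c\in(0,\frac12]$ with
$$\pi(\rho_d\le R,\ \iota_d<2c)=O(s_d^{-2}).$$

Part (a) says that $Q_X^{(d)}\to Q_X$ in probability, in the Wasserstein distance. It demands no rate and no continuity in $x$.

For Gaussian log-noise with variance $\sigma_d^2(x)$ we have $\iota_d=2\Phi(-\sigma_d/2)$. Part (b) then holds if the $\sigma_d^2$ are dominated by one locally bounded function of finitely many coordinates. By Chebyshev's inequality it also holds for a product target with $\sigma_d^2(x)=d^{-1}\sum_{i\le d} w(x_i)$ and $0\le w\in L^2(f)$.

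Define
$$h(x)=J(\ell,Q_x),\qquad \mathcal E(\varphi)=\frac12\int h\,|\nabla\varphi|^2\,d\pi,\quad\varphi\in\mathcal C.$$
Let $V^{(d)}(t)=X^{(d)}_{\lfloor s_d^2t\rfloor}$, padded with zeros to lie in $\mathbb R^{\mathbb N}$.

**Theorem 2.** *Let Assumptions 1–3 hold. Then $\mathcal E$ is closable in $L^2(\pi)$; let $L\ge0$ be the self-adjoint operator of its closure. As $d\to\infty$,*
$$V^{(d)}\Rightarrow V\quad\text{in }D([0,\infty),\mathbb R^{\mathbb N}),$$
*where $V$ is a stationary Markov process with continuous paths, marginal law $\pi$ and semigroup $e^{-tL}$.*

If $h$ has a square-integrable weak gradient, as defined in (4.7), integration by parts shows that $V$ solves the martingale problem for
$$dV_i=\sqrt{h(V)}\,dB_i+\tfrac12\{h(V)\beta_i(V)+\partial_ih(V)\}\,dt,\qquad i\ge1,$$
with independent Brownian motions $B_i$. Position-dependent noise therefore adds a drift towards regions of higher acceptance. It can also couple the coordinates of a product target. For a product target and constant noise, the first coordinate is the diffusion of [21], with time rescaled by $I$.

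**Remark 1.** Assumption 3(b) cannot simply be deleted. Take a standard Gaussian target, evaluated exactly outside the slab $|x_1|\le d^{-1/4}$. Inside the slab, let the noise equal $d^2$ with probability $d^{-2}$ and zero otherwise. Then (a) holds with $\xi\equiv1$. But with probability tending to one, the chain neither enters nor jumps over the slab in $O(d)$ steps, so its first coordinate does not change sign.

### 2.5. Asymptotic variance

Let $g\in L^2(\pi)$ have mean zero and put $g_d=\mathbb E[g\mid X_{1:d}]$. If $g$ depends on finitely many coordinates, then $g_d=g$ for large $d$. Define
$$\operatorname{var}_d(g)=\lim_{N\to\infty}\frac1N\operatorname{Var}\sum_{k=1}^Ng_d(X_k^{(d)}),\qquad
v_\ell(g)=\sup_{\varphi\in\mathcal C}\Big\{4\int g\varphi\,d\pi-\int h|\nabla\varphi|^2d\pi\Big\}.$$
Let $\mathrm{Gap}_d$ be the right spectral gap of the noiseless random walk Metropolis kernel with the same $\lambda$.

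**Theorem 3.** *Under Assumptions 1–3, $\liminf_d s_d^{-2}\operatorname{var}_d(g)\ge v_\ell(g)$. Suppose in addition that*
$$S:=\sup_{d,x}\int_0^1\xi_d(x,u)^2du<\infty\qquad\text{and}\qquad\liminf_d s_d^2\,\mathrm{Gap}_d>0.\tag{2.1}$$
*Then $s_d^{-2}\operatorname{var}_d(g)\to v_\ell(g)<\infty$.*

Some second moment condition is needed. With a log-concave target and position-independent noise of infinite variance, the asymptotic variance of every nonconstant function of the position is infinite [18, Corollary 1].

**Remark 2.** Suppose that $\pi$ is a product of copies of $f>0$, and that $g$ and $h$ depend only on $x_1$. The supremum can then be evaluated:
$$v_\ell(g)=4\int\frac{1}{h(x)f(x)}\Big(\int_{-\infty}^xgf\Big)^2dx.$$
Monte Carlo error is thus governed by a weighted harmonic mean of $h$, whereas the limiting ESJD is the arithmetic mean $\int hf$. A narrow noisy region can dominate the first and barely affect the second.

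## 3. Optimising the PsMRWM

### 3.1. The scaling under arbitrary noise

Put
$$J_0(\ell)=2\ell^2\Phi(-\ell/2),\qquad J_*(\ell)=\ell^2e^{-\ell^2/8}.$$
Both are strictly log-concave, with maximisers $\ell_0\approx2.381$ and $2\sqrt2$ respectively.

Fix any measurable family $(Q_x)$ of noise laws. Let $e(\ell)$ denote either the limiting ESJD $\int J(\ell,Q_x)\,\pi(dx)$, or $1/v_\ell(g)$ for a function $g\ne0$ whose limiting variance is finite at some $\ell$.

**Theorem 4.** *The efficiency $e$ has a unique maximiser $\hat\ell$, and $\ell_0\le\hat\ell\le2\sqrt2$. For every $\ell>0$,*
$$\frac{e(\ell)}{e(\hat\ell)}\ \ge\ \min\Big\{\frac{J_0(\ell)}{J_0(\ell_0)},\ \frac{\ell^2}8e^{1-\ell^2/8}\Big\}.\tag{3.1}$$
*For each $\ell$, the right-hand side is the infimum of the left-hand side over all noise laws.*

The ESJD with $Q_x\equiv Q$ is the case conjectured in Section 3 of [17].

At $\ell=2.6$ the two terms in (3.1) are $0.9872$ and $0.9867$ to four places. Knowing the noise and the function of interest therefore cannot improve on this scaling by more than $1.4\%$. On the whole interval $[\ell_0,2\sqrt2]$ the bound exceeds $0.948$.

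### 3.2. Gaussian regime

Suppose that the log-noise is Gaussian with variance $\tau c_d(x)$, and that one iteration costs $1/\tau$. Thus $1/\tau$ plays the role of the number of particles. We assume that $0<c_-\le c_d\le c_+<\infty$ and that $c_d\to c_\infty$ in $\pi$-probability. The limiting ESJD per unit cost is
$$\tau\ell^2\,\bar\alpha(\ell,\tau),\qquad\bar\alpha(\ell,\tau)=\mathbb E\Big[2\Phi\Big(-\tfrac12\sqrt{\ell^2+2\tau c_\infty(X)}\Big)\Big].\tag{3.2}$$

The standard regime of [21] is $c_d\equiv1$. There a maximiser of (3.2) must have $\ell^2=2\tau$, and $z_*=\sqrt\tau$ must maximise the strictly log-concave function $z^4\Phi(-z)$. The maximiser is therefore unique, and its acceptance rate is $\alpha_*=2\Phi(-z_*)\approx7.001\%$.

In general $\alpha_*$ is an upper bound. This parallels the role of $0.234$ in [19].

**Proposition 1.** *At any maximiser of (3.2), $\bar\alpha\le\alpha_*$. Equality holds if and only if $c_\infty$ is a.s. constant.*

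*Proof.* Define $\Psi$ on $[0,1]$ by $\Psi(2\Phi(-z))=z\Phi'(z)$ and $\Psi(0)=0$. Its derivative at $2\Phi(-z)$ is $(z^2-1)/2$, so $\Psi$ is strictly concave. Hence $\Psi(p)/p$ is strictly decreasing, and it equals $2$ at $p=\alpha_*$.

Let $p(X)$ be the integrand in (3.2). Multiply $\ell^2$ and $\tau$ by a common factor and differentiate at the maximiser. This gives
$$2\bar\alpha=\mathbb E[\Psi(p(X))]\le\Psi(\bar\alpha),$$
with equality exactly when $p(X)$ is a.s. constant. ∎

### 3.3. Convergence of the optimal algorithms

Call a sequence of tunings *asymptotically optimal* for a criterion if, in dimension $d$, it comes within a factor $1+o(1)$ of the infimum over all tunings.

**Corollary 1.** *Let the marginals $\pi_d$ of $\pi$ be $C^2$ and satisfy Assumption 1, with $mI_d\le-\nabla^2\log\pi_d\le MI_d$ for constants $0<m\le M$. Let $g\in L^2(\pi)$ be nonzero with mean zero.*

1. *Let the noise satisfy Assumption 3(a), with $S<\infty$. If $\ell_d$ is asymptotically optimal for $\operatorname{var}_d(g)$ over $(0,\infty)$, then $\ell_d$ converges to the unique minimiser $\hat\ell\in[\ell_0,2\sqrt2]$ of $v_\ell(g)$.*
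2. *In the Gaussian regime, let $(\ell_d,\tau_d)$ be asymptotically optimal for $\operatorname{var}_d(g)/\tau$ over $(0,\infty)^2$. Then the sequence is relatively compact in $(0,\infty)^2$, and every limit point minimises $v_{\ell,\tau}(g)/\tau$. If $c_\infty\equiv1$, then, with limits rounded to three decimal places,*
$$\ell_d\to2.562,\qquad\tau_d\to3.283,\qquad\alpha_d\to7.001\%.$$

By Theorem 2, the optimally tuned chains converge to an optimal diffusion, along subsequences if the minimiser in (2) is not unique.

## 4. Proofs of results

We often write $s$ for $s_d$. Symmetry of the proposal gives
$$\mathbb E[e^{\Omega_d}H(Y)]\le\mathbb E[H(X)]\qquad\text{for }H\ge0\text{ on }\mathbb R^d.\tag{4.1}$$
Since the noise has mean one,
$$\mathbb E[A_d\mid X,Z,U]\le\xi_d(X,U)\wedge e^{\Omega_d},\qquad\mathbb E[A_d\mid X,Z]\le1\wedge e^{\Omega_d}.\tag{4.2}$$
In the other direction,
$$A_d\ge(1\wedge e^{\Omega_d})\,(1\wedge\xi_d(X,U))\,(1\wedge\xi_d(Y,U')).\tag{4.3}$$
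Reversibility means that $(X_{1:d},Z,U,U')$ and $(Y,-Z,U',U)$ have the same distribution under the measure $A_d\,d\mathbb P$.

Finally, $p\wedge q=\sqrt{pq}\,e^{-|\log(q/p)|/2}$, and $\Lambda$ has characteristic function $e^{-|\cdot|}$. This gives the classical identity
$$p\wedge q=\int\overline{p^{\zeta_t}}\,q^{\zeta_t}\,\Lambda(dt),\qquad p,q\ge0.\tag{4.4}$$
Put $m_Q(t)=\int\eta^{\zeta_t}Q(d\eta)$, so that $|m_Q|\le1$. Since $\mathbb E[e^{\zeta_t\Omega}]=e^{-\ell^2r_t}$, we obtain
$$a(\ell,Q)=\int|m_Q(t)|^2e^{-\ell^2r_t}\Lambda(dt).\tag{4.5}$$
Without noise, (4.5) is Craig's formula for the normal tail [5].

The first lemma upgrades Assumption 1 to a conditional limit. All four lemmas of this section are proved in the Appendix.

**Lemma 1.** *Under Assumption 1, $\mathbb E[e^{\zeta_t\Omega_d}\mid X]\to e^{-\ell^2r_t}$ in $L^2$ for each $t$. The conditional law of $\Omega_d$ given $X$ converges weakly, in probability, to that of $\Omega$.*

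### 4.1. Proof of Theorem 1

Write $m_x$ for $m_{Q_x^{(d)}}$. By (4.4),
$$\alpha_d=\int\mathbb E\big[\overline{m_X(t)}\,m_Y(t)\,e^{\zeta_t\Omega_d}\big]\,\Lambda(dt).\tag{4.6}$$

*Part (1).* We have $|p^{\zeta_t}-q^{\zeta_t}|\le2|\zeta_t|\,|p-q|^{1/2}$, so $m_Y(t)-m_X(t)\to0$ in $L^2$. Also $\mathbb E|e^{\zeta_t\Omega_d}|^2\le1$. We may therefore replace $m_Y$ by $m_X$ in (4.6). By Lemma 1 the integrand is then $e^{-\ell^2r_t}\,\mathbb E|m_X(t)|^2+o(1)$. Bounded convergence and (4.5) give the claim.

*Part (2).* We argue as in [21]. The rescaled ESJD equals $\ell_d^2\,\mathbb E[A_d\|Z\|^2_{T_d}/\operatorname{tr}T_d]$. The ratio $\|Z\|^2_{T_d}/\operatorname{tr}T_d$ tends to one in $L^2$, and $\mathbb E[A_d\mid Z]\le1$.

*Part (3).* Let $\mathcal K_\lambda$ denote convolution with $N(0,\lambda^2I_d)$, and put $w_t(x)=\pi_d(x)^{\zeta_t}m_x(t)$. The expectation in (4.6) is $\int\overline{w_t}\,\mathcal K_\lambda w_t\,dx$. By Plancherel's theorem,
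$$\alpha_d(\ell)=\int e^{-\ell^2r}\nu_d(dr)\quad\text{for all }\ell>0,$$
where $\nu_d$ is a subprobability measure on $[0,\infty)$.

By (4.2) and Lemma 1, $\alpha_d(\ell)\le\mathbb E[e^{\Omega_d/2}]\to e^{-\ell^2/8}$. Hence $\limsup_d\nu_d([0,r])\le e^{\ell^2(r-1/8)}$ for every $\ell$, and so $\nu_d([0,r])\to0$ whenever $r<1/8$. Now
$$\alpha_d(\ell')\le\nu_d([0,r])+e^{-(\ell'^2-\ell^2)r}\alpha_d(\ell).$$
Let $d\to\infty$ and then $r\uparrow1/8$. ∎

### 4.2. Proof of Theorem 2

Our assumptions give no derivative of the noise law, so we work with quadratic forms rather than generators. Let $L_d=s^2(I-P_d)$ on $L^2(\mu_d)$. Its form is
$$\mathcal E_d(F)=\tfrac12\mathbb E[A_dG^2],\qquad G=s\{F(Y,U')-F(X,U)\}.$$

Fix a smooth function $\chi:[0,\infty]\to[0,1]$ equal to one on $[0,1]$ and zero on $[2,\infty]$. For $K\in(0,\infty]$ define
$$B_d=\chi(|\Omega_d|/K)A_d,$$
$$b_K(x,\omega)=\chi(|\omega|/K)\iint\xi(x,u)\wedge e^\omega\xi(x,u')\,du\,du',\qquad a_K(x)=\mathbb E[b_K(x,\Omega)].$$
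When $K=\infty$ the cutoff is omitted, so that $\ell^2a_\infty=h$.

The next lemma says that the noise is frozen over one step, and that acceptance is insensitive to finitely many coordinates of $Z$.

**Lemma 2.**

1. *If $H_d(x_{1:d},u)\to H(x,u)$ in $L^1(\pi\otimes du)$, then $\mathbb E[(1\wedge e^{\Omega_d})|H_d(Y,U')-H(X,U')|]\to0$.*
2. *For each $n$ and $K$ there are functions $\widehat B_d$ of $(X,U,U',Z_{n+1:d})$ such that*
$$\mathbb E\big[(1+|Z_{1:n}|^2)\,|B_d-\widehat B_d|\big]\to0,\qquad\mathbb E[\widehat B_d\mid X]\to a_K(X)\ \text{ in }L^1.$$

The next one shows that a function of bounded energy depends on $u$ only at order $1/s$. For $c\in(0,\frac12]$ put
$$\bar F(x)=\frac1c\int_{1-c}^1F(x,u)\,du,\qquad\bar G=s\{\bar F(Y)-\bar F(X)\},\qquad\Theta=s(F-\bar F).$$
Thus $G=\bar G+\Theta(Y,U')-\Theta(X,U)$. Also put
$$D(F)=(1\wedge e^{\Omega_d})\big\{\bar G^2+(1\wedge\xi_d(X,U))\,\Theta(X,U)^2\big\}.$$

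**Lemma 3.** *With a constant $C$ depending only on $c$,*
$$\mathbb E\big[D(F);\ \iota_d(X)\ge2c,\ \iota_d(Y)\ge2c\big]\le C\,\mathcal E_d(F).$$

Let $\mathcal W$ be the space of $F\in L^2(\pi)$ for which there is $\nabla F=(\partial_iF)_{i\ge1}\in L^2(\pi;l^2)$ with
$$\int\psi\,\partial_iF\,d\pi=-\int F(\partial_i\psi+\beta_i\psi)\,d\pi\qquad(\psi\in\mathcal C,\ i\ge1).\tag{4.7}$$

**Lemma 4.** *The form $\mathcal E$ is closable. Every bounded $F\in\mathcal W$ lies in the domain of its closure, and $\mathcal E(F)=\frac12\int h|\nabla F|^2d\pi$.*

We set $\mathcal E=\infty$ outside that domain, so that $\mathcal E$ is lower semicontinuous on $L^2(\pi)$.

#### 4.2.1. Convergence on test functions

For $\psi\in\mathcal C^n$, Lemma 2(2) gives
$$\mathbb E\big[B_d(\psi(X)\cdot Z_{1:n})^2\big]\to\int a_K|\psi|^2d\pi.\tag{4.8}$$
If $\varphi\in\mathcal C$ depends on $x_{1:n}$, its rescaled increment is $G=\ell_d\nabla\varphi(X)\cdot Z_{1:n}+O(\lambda|Z_{1:n}|^2)$. By (4.2), and (4.8) with $K=\infty$,
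$$\mathcal E_d(\varphi)\to\mathcal E(\varphi).\tag{4.9}$$

#### 4.2.2. The lower bound

Let $|F_d|\le1$, and suppose that $\widehat F_d(x)=\int F_d(x,u)\xi_d(x,u)\,du$ converges weakly in $L^2(\pi)$ to $F$, possibly along a subsequence. We prove that
$$\mathcal E(F)\le\liminf_d\mathcal E_d(F_d).\tag{4.10}$$
We may assume that $\mathcal E_d(F_d)$ has a finite limit. In Steps 1–4 we also assume that, for some $R$, each $F_d$ vanishes where $\rho_d\ge2R$. We take $c$ from Assumption 3(b) at radius $3R$, and take $K<\infty$.

*Step 1: a priori bounds.* We have $D(F_d)\le8s^2$, and $D(F_d)$ vanishes unless $\rho_d(X)\wedge\rho_d(Y)<2R$. Outside the event in Lemma 3, it can therefore be nonzero in only two cases.

- We have $|\rho_d(Y)-\rho_d(X)|>R$. This has probability at most $\lambda^2/R^2$, since $|\rho_d(Y)-\rho_d(X)|\le\lambda\rho_d(Z)$.
- One of $X,Y$ lies in $\{\rho_d\le3R,\ \iota_d<2c\}$. By (4.1) this event has mass $O(s^{-2})$ under $(1\wedge e^{\Omega_d})\,d\mathbb P$.

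Hence $\mathbb E[D(F_d)]$ is bounded. With (4.2), this gives, for each finite $K$,
$$\mathbb E[\bar G_d^2;\ |\Omega_d|\le2K]=O(1),\qquad\mathbb E[B_d\Theta_d(X,U)^2]=O(1).\tag{4.11}$$

Since $\Omega_d$ is bounded in probability, so are $\bar G_d$ and $\xi_d(X,U)\Theta_d(X,U)$. Thus $\bar F_d(Y)-\bar F_d(X)\to0$ in probability. By uniform integrability of $\xi_d$, we also have $\widehat F_d-\bar F_d\to0$ in $L^1(\pi)$. These functions are uniformly bounded, so $\bar F_d\to F$ weakly in $L^2(\pi)$.

*Step 2: the gradient of $F$.* Let $b\in C_c^\infty(\mathbb R)$ and $\psi\in\mathcal C$. The function $(p,q)\mapsto p\,b(\log(q/p))$, extended by zero, is continuously differentiable in each variable separately, with bounded derivative. Since $\pi_d\in W^{1,1}$, we may use Gaussian integration by parts in $Z_i$.

Holding $X$ fixed, we get
$$\mathbb E[b(\Omega_d)\psi(X)\bar F_d(X)Z_i]=\lambda\,\mathbb E[b'(\Omega_d)\psi(X)\bar F_d(X)\beta_i^{(d)}(Y)].$$
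Changing variables and holding $Y$ fixed, we get
$$\mathbb E[b(\Omega_d)\psi(X)\bar F_d(Y)Z_i]=\lambda\,\mathbb E\Big[\bar F_d(Y)\big\{b'(\Omega_d)(\psi\beta_i^{(d)})(X)-b(\Omega_d)(\partial_i\psi+\beta_i^{(d)}\psi)(X)\big\}\Big].$$

Subtract the first identity from the second and multiply by $s$. The terms containing $b'$ contribute
$$\ell_d\,\mathbb E\Big[b'(\Omega_d)\psi(X)\big\{\bar F_d(Y)\beta_i^{(d)}(X)-\bar F_d(X)\beta_i^{(d)}(Y)\big\}\Big].$$
This tends to zero by Step 1 and by Lemma 2(1) applied to $\beta_i^{(d)}$. In the remaining term, replace $\bar F_d(Y)$ by $\bar F_d(X)$, condition on $X$ and apply Lemma 1. The result is
$$\mathbb E[b(\Omega_d)\psi(X)Z_i\bar G_d]\to-\ell\,\mathbb E[b(\Omega)]\int F(\partial_i\psi+\beta_i\psi)\,d\pi.\tag{4.12}$$

Choose $b$ with $\mathbb E[b(\Omega)]\ne0$. For $\psi\in\mathcal C^n$, (4.11), (4.12) and the Cauchy–Schwarz inequality give
$$\Big|\sum_{i\le n}\int F(\partial_i\psi_i+\beta_i\psi_i)\,d\pi\Big|\le C\|\psi\|_{L^2(\pi;l^2)},$$
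with $C$ independent of $n$. By the Riesz representation theorem, $F\in\mathcal W$.

*Step 3: the main term.* We claim that, for $\psi\in\mathcal C$,
$$\mathbb E[B_d\psi(X)Z_i\bar G_d]\to\ell\int a_K\psi\,\partial_iF\,d\pi.\tag{4.13}$$
By Lemma 2(1), $\mathbb E[B_d\mid X,Z]-b_K(X,\Omega_d)\to0$ in probability. Both terms lie between $0$ and $\mathbf 1\{|\Omega_d|\le2K\}$. By (4.11) we may therefore replace $B_d$ by $b_K(X,\Omega_d)$.

Next, approximate $\psi(x)b_K(x,\omega)$ in $L^2(\pi;C_0(-2K,2K))$ by finite sums $\sum_j\psi_j(x)b_j(\omega)$, with $\psi_j\in\mathcal C$ and $b_j\in C_c^\infty(-2K,2K)$. By (4.11) and the independence of $X$ and $Z$, the resulting error is at most a constant times the approximation error, uniformly in large $d$. Now (4.12) and (4.7) give (4.13).

*Step 4: the noise variable does not contribute.* By reversibility, and since the cutoff is even in $\Omega_d$,
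$$\mathbb E\big[B_d\psi(X)Z_i\{\Theta_d(Y,U')-\Theta_d(X,U)\}\big]=-\mathbb E\big[B_d\Theta_d(X,U)\{\psi(X)+\psi(Y)\}Z_i\big].\tag{4.14}$$
By (4.11), replacing $\psi(Y)$ by $\psi(X)$ costs $O(\lambda)$.

Let $\widetilde B_d$ be $B_d$ with the sign of $Z_i$ reversed. Then
$$\begin{aligned}2\big|\mathbb E[B_d\Theta_d(X,U)\psi(X)Z_i]\big|&=\big|\mathbb E[(B_d-\widetilde B_d)\Theta_d(X,U)\psi(X)Z_i]\big|\\&\le\|\psi\|_\infty\big(2\mathbb E[B_d\Theta_d(X,U)^2]\big)^{1/2}\big(\mathbb E[|B_d-\widetilde B_d|Z_i^2]\big)^{1/2}.\end{aligned}$$
The last factor tends to zero by Lemma 2(2) with $n\ge i$, because $\widehat B_d$ does not involve $Z_i$. So (4.14) tends to zero, and (4.13) holds with $G_d$ in place of $\bar G_d$.

For $\psi\in\mathcal C^n$ we have
$$2\mathcal E_d(F_d)\ge\mathbb E[B_dG_d^2]\ge2\mathbb E[B_dG_d\,\psi(X)\cdot Z_{1:n}]-\mathbb E[B_d(\psi(X)\cdot Z_{1:n})^2].$$
By (4.8) and the preceding limit, the right-hand side converges to $\int a_K(2\ell\,\psi\cdot\nabla F-|\psi|^2)\,d\pi$. Let $\psi\to\ell\nabla F$ in $L^2(\pi;l^2)$, and then let $K\to\infty$. Lemma 4 gives (4.10).

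*Step 5: removing the localisation.* For general $F_d$, apply the above to $\chi(\rho_d/R)F_d$, for which the weak limit is $\chi(\rho/R)F$. By (4.2), $\mathcal E_d(\chi(\rho_d/R))\le C/R^2$. Both factors are bounded by one, so
$$\mathcal E\big(\chi(\rho/R)F\big)^{1/2}\le\liminf_d\mathcal E_d(F_d)^{1/2}+C/R.$$
Let $R\to\infty$ and use lower semicontinuity. This proves (4.10).

#### 4.2.3. Convergence of the finite-dimensional distributions

Write $\langle\cdot,\cdot\rangle_d$ and $\|\cdot\|_d$ for the inner product and norm of $L^2(\mu_d)$. Let $g$ be bounded, $g_d=\mathbb E[g\mid X_{1:d}]$ and $\theta>0$. Then
$$\langle g_d,(\theta+L_d)^{-1}g_d\rangle_d=\max_F\big\{2\langle g_d,F\rangle_d-\theta\|F\|_d^2-\mathcal E_d(F)\big\}.$$
Taking $F\in\mathcal C$ and using (4.9), we see that the lower limit is at least $\langle g,(\theta+L)^{-1}g\rangle$.

The maximiser $F_d=(\theta+L_d)^{-1}g_d$ is bounded by $\|g\|_\infty/\theta$. It satisfies $\langle g_d,F_d\rangle_d=\langle g,\widehat F_d\rangle$ and $\|F_d\|_d\ge\|\widehat F_d\|$. Applying (4.10) along subsequences on which $\widehat F_d$ converges weakly gives the matching upper limit. Thus
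$$\langle g_d,(\theta+L_d)^{-1}g_d\rangle_d\to\langle g,(\theta+L)^{-1}g\rangle.\tag{4.15}$$
This extends to all $g\in L^2(\pi)$ by density.

Since also $\|g_d\|_d\to\|g\|$, the spectral measure of $g_d$ for $L_d$ converges weakly to that of $g$ for $L$. Let $k/s^2\to t$. The functions $(1-r/s^2)^k$ are bounded by one on the spectrum of $L_d$, and converge locally uniformly to $e^{-tr}$. By polarisation,
$$\langle g'_d,P_d^kg_d\rangle_d\to\langle g',e^{-tL}g\rangle\qquad\text{for all }g,g'\in L^2(\pi).$$
Using this with both $k$ and $2k$, we get $\|P_d^kg_d-(e^{-tL}g)_d\|_d\to0$.

For $\varphi\in\mathcal C$ we have $\varphi g_d=(\varphi g)_d$ when $d$ is large. Induction then gives, for $t_0<\dots<t_n$ and $\varphi_j\in\mathcal C$,
$$\mathbb E\prod_{j=0}^n\varphi_j(V^{(d)}(t_j))\to\big\langle\varphi_0,\ e^{-(t_1-t_0)L}\varphi_1\cdots e^{-(t_n-t_{n-1})L}\varphi_n\big\rangle.\tag{4.16}$$

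#### 4.2.4. Tightness

Fix a coordinate $i$, and let $\Delta_j=X^{(d)}_{j+1,i}-X^{(d)}_{j,i}$. Let $\delta_j$ be its conditional mean given the full state at time $j$. Both have $L^4$ norm at most $C\lambda$, and
$$2\sum_{j<k}\Delta_j=\sum_{j<k}(\Delta_j-\delta_j)+\sum_{j<k}(\Delta_j+\delta_{j+1})+\delta_0-\delta_k.$$
The first sum on the right consists of martingale differences. By reversibility, the second consists of martingale differences in reversed time. Burkholder's inequality gives
$$\mathbb E|X^{(d)}_{k,i}-X^{(d)}_{0,i}|^4\le Ck^2\lambda^4.$$

By stationarity and Kolmogorov's criterion, the linear interpolations of $V_i^{(d)}$ are tight in $C([0,\infty))$. The probability of a jump larger than $\varepsilon$ before a fixed time is $O(s^2\lambda^4/\varepsilon^4)$, which tends to zero. Hence $V^{(d)}$ is tight and its limit points are continuous. Equation (4.16) identifies them. ∎

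### 4.3. Proof of Theorem 3

Write
$$\|H\|_{-1}^2=\langle H,L_d^{-1}H\rangle_d=\sup_F\{2\langle H,F\rangle_d-\mathcal E_d(F)\}.$$
The spectral formula for reversible chains [9] reads
$$\operatorname{var}_d(g)=2s^2\|g_d\|_{-1}^2-\|g_d\|_d^2.\tag{4.17}$$
Also $v_\ell(g)=2\langle g,L^{-1}g\rangle$. The spectral measures converge weakly and $1/r$ is lower semicontinuous, so the first assertion follows.

Now assume (2.1). Choose $\gamma>0$ with $s^2\,\mathrm{Gap}_d\ge\gamma$ for large $d$. The pseudo-marginal chain itself need not have a spectral gap, so we control the bottom of its spectrum directly.

By the Cauchy–Schwarz inequality,
$$1\le\iota_d(x)\int\xi_d(1\vee\xi_d)\,du\le(1+S)\,\iota_d(x).$$
Lemma 3 with $2c=1/(1+S)$ therefore gives $\mathbb E[D(F)]\le C\mathcal E_d(F)$ for every $F\in L^2(\mu_d)$. Let $p_d(x)=\mathbb E[1\wedge e^{\Omega_d}\mid X=x]$. Using the gap of the noiseless chain for the first bound, we obtain
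$$\operatorname{Var}_\pi(\bar F)\le C\mathcal E_d(F),\qquad\mathbb E[p_d\,(1\wedge\xi_d)\,\Theta^2]\le C\mathcal E_d(F).\tag{4.18}$$
Here and below, omitted arguments are $(X,U)$.

Testing the gap on indicators of small sets shows that $s^2p_d\ge\gamma$ a.e. By Lemma 1, $p_d(X)\to2\Phi(-\ell/2)$ in probability. Bounded convergence gives
$$\varepsilon_d:=\mathbb E[1/(s^2p_d)]\to0.$$

Let $H$ have mean zero under $\mu_d$. Then
$$\langle H,F\rangle_d=\mathbb E[\xi_dH(\bar F-\mathbb E\bar F)]+s^{-1}\mathbb E[\xi_dH\Theta].$$
By (4.18) and the Cauchy–Schwarz inequality,
$$\|H\|_{-1}^2\le C\Big\{\|H\|_d^2+\mathbb E\Big[\frac{H^2\xi_d(1\vee\xi_d)}{s^2p_d}\Big]\Big\}.$$
In particular,
$$\|H\|_{-1}^2\le C\|H\|_d^2\qquad\text{if $H$ depends only on }x,\tag{4.19}$$
$$\|H\|_{-1}^2\le C\big(\|H\|_d^2+\varepsilon_d\|H\|_\infty^2\big)\qquad\text{if $H$ is bounded}.\tag{4.20}$$

Suppose first that $g$ is bounded, and take $H=\theta(\theta+L_d)^{-1}g_d$. This has mean zero and $\|H\|_\infty\le\|g\|_\infty$. By the spectral theorem and (4.19), $\|H\|_d^2\le\theta\|g_d\|_{-1}^2\le C\theta$. Hence, by (4.20),
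$$\|g_d\|_{-1}^2-\langle g_d,(\theta+L_d)^{-1}g_d\rangle_d\le\|g_d\|_{-1}\|H\|_{-1}\le C(\theta+\varepsilon_d)^{1/2}.$$
Use (4.15) and let $\theta\downarrow0$. This gives $\limsup_d\|g_d\|_{-1}^2\le\langle g,L^{-1}g\rangle$, which proves the theorem for bounded $g$.

By (4.19), the seminorms $g\mapsto\|g_d\|_{-1}$ are bounded by $C\|g\|$ for large $d$. By the first assertion, so is $\langle g,L^{-1}g\rangle^{1/2}$. The result for general $g$ follows by density. ∎

### 4.4. Proof of Theorem 4

Regard $a=a(\ell,Q)$ as a function of $y=\ell^2$, and let $a_0$ be its noiseless version. Since $r_t\ge1/8$, formula (4.5) gives
$$-a'\ge a/8.\tag{4.21}$$
This inequality is what replaces the log-concavity assumption of [17].

The measure $r_t\Lambda(dt)$ is a multiple of Lebesgue measure. So $a'$ is a Gaussian integral of $|m_Q|^2$, and evaluating it gives
$$a'(y)=a_0'(y)\,\varrho(y),\qquad\varrho(y)=\mathbb E\Big[\sqrt{\eta\eta'}\,\exp\Big\{-\frac{\log^2(\eta/\eta')}{2y}\Big\};\ \eta\eta'>0\Big].$$
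The function $\varrho$ is nondecreasing. Hence $a(y)=-\int_y^\infty a_0'\varrho\ge\varrho(y)a_0(y)$, that is, $a'/a\ge a_0'/a_0$. This second bound is inequality (15) of [17].

Both choices of $e$ have the form
$$e(\ell)=\inf_{\nu\in\mathcal M}\int J(\ell,Q_x)\,\nu(dx),$$
where $\mathcal M$ is a family of finite measures that does not depend on $\ell$. For the ESJD, $\mathcal M=\{\pi\}$. For the variance, $\mathcal M$ consists of the measures $\frac14|\nabla\varphi|^2\pi$ with $\varphi\in\mathcal C$ and $\langle g,\varphi\rangle=1$. Integrating the two bounds on $a'/a$ therefore gives
$$\frac{J_0(\ell')}{J_0(\ell)}\le\frac{e(\ell')}{e(\ell)}\le\frac{J_*(\ell')}{J_*(\ell)}\qquad(\ell\le\ell').\tag{4.22}$$

So $e$ is continuous, strictly increasing on $(0,\ell_0]$ and strictly decreasing on $[2\sqrt2,\infty)$. Its maximum $e_{\max}$ is attained, and only within $[\ell_0,2\sqrt2]$. Let $\hat\ell$ be a maximiser. For $\ell\ge\hat\ell$ the left inequality in (4.22) gives $e(\ell)/e_{\max}\ge J_0(\ell)/J_0(\ell_0)$. For $\ell\le\hat\ell$ the right inequality gives $e(\ell)/e_{\max}\ge J_*(\ell)/J_*(2\sqrt2)$. This proves (3.1).

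For sharpness, take position-independent noise, so that $e$ is proportional to $J(\cdot,Q)$. Exact evaluation attains the first term of (3.1). For Gaussian log-noise, $a(\ell,Q)\sim2\Phi(-\sigma/\sqrt2)\,e^{-\ell^2/8}$ as $\sigma\to\infty$, so $e(\ell)/e(2\sqrt2)$ tends to the second term.

For uniqueness, note that $-a_0'$ is proportional to $y^{-1/2}e^{-y/8}$. As $\varrho$ is nondecreasing, $a''\le-(\frac18+\frac1{2y})a'$. Together with (4.21), this gives, for $y\le8$,
$$(ya)''\le\Big(\frac32-\frac y8\Big)a'\le-\frac a{16}\le-\frac{ya}{128}.$$
Suppose that $y_1<y_2\le8$ both maximise $e$. For $\nu\in\mathcal M$, the function $y\mapsto\int J\,d\nu$ is concave on $[y_1,y_2]$, and hence at least $e_{\max}$ there. Its second derivative is then at most $-e_{\max}/128$. Its value at the midpoint is therefore at least $e_{\max}\{1+(y_2-y_1)^2/1024\}$. Taking the infimum over $\nu$ contradicts maximality. ∎

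### 4.5. Proof of Corollary 1

Assumption 2 holds because the Hessians are bounded. Assumption 3(b) holds whenever $S<\infty$, since then $\iota_d\ge1/(1+S)$.

Comparing $\sqrt{\pi_d(x)\pi_d(x+\lambda z)}$ with $\pi_d(x+\lambda z/2)$ gives
$$e^{-M\lambda^2|Z|^2/8}\le\mathbb E[e^{\Omega_d/2}\mid Z]\le e^{-m\lambda^2|Z|^2/8}.\tag{4.23}$$
Thus $\mathbb E[e^{\Omega_d/2}]$ lies between $(1+M\lambda^2/4)^{-d/2}$ and $(1+m\lambda^2/4)^{-d/2}$. It tends to $e^{-\ell^2/8}$, so $s_d^2/d$ is bounded away from zero and infinity.

Andrieu, Lee, Power and Wang [2, Theorem 1] prove that, for such targets and every $\lambda>0$,
$$\mathrm{Gap}_d\ge1.972\times10^{-4}\,m\lambda^2e^{-2Md\lambda^2}.$$
Theorem 3 therefore applies along any sequence $\ell_d\to\ell\in(0,\infty)$. In the Gaussian regime it applies along any sequence $(\ell_d,\tau_d)$ converging in $(0,\infty)^2$.

It remains to show that optimal tunings cannot escape. Choose $\varphi\in\mathcal C$ with $\langle g,\varphi\rangle=1$, and let $q=\sup_x\int\xi_d(x,u)^{1/2}du\le1$. Bounding a minimum by a geometric mean gives $\mathbb E[A_d\mid X,Z]\le q^2e^{\Omega_d/2}$. By (4.23), for all $\ell>0$ and all large $d$,
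$$\mathcal E_d(\varphi)\le Cq^2\ell^2(1+m\lambda^2/4)^{-d/2-1}\le Cq^2\min(\ell^2,\ell^{-2}).$$
Since $\|g_d\|_{-1}^2\ge1/\mathcal E_d(\varphi)$, equation (4.17) gives
$$s_d^{-2}\operatorname{var}_d(g)\ge C^{-1}q^{-2}\max(\ell^2,\ell^{-2})$$
for large $d$, uniformly over tunings. In the Gaussian regime $q^{-2}\ge e^{\tau c_-/4}$.

The lower bound on the rescaled criterion thus diverges as $\ell$, or in part (2) either $\ell$ or $\tau$, approaches $0$ or $\infty$. At any fixed tuning the rescaled criterion stays bounded. Asymptotically optimal tunings are therefore relatively compact.

Along a convergent subsequence, Theorem 3 shows that the limit point is at least as good as every fixed tuning. Uniqueness follows from Theorem 4 in part (1), and from Section 3.2 when $c_\infty\equiv1$. The acceptance rate converges by Lemma 2(2) with $K=\infty$. ∎

## 5. Discussion

When the noise depends on position, the efficiency function of [21] becomes the local speed of a diffusion. The two tuning parameters are affected very differently. The best scaling is almost unaffected by the noise or by the function being averaged. The best noise level can depend on both, and $7.001\%$ is then only an upper bound on the ESJD-optimal acceptance rate. This supports the suggestion in [21] that the scaling be tuned separately from the noise, and not through a target acceptance rate.

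Some restrictions remain. The chains are stationary, and no rates of convergence are given. Convergence in Theorem 3 requires uniformly bounded second moments, which Theorem 2 does not. Finally, the variance results concern a fixed $g\in L^2(\pi)$. They do not cover statistics that change with the dimension, such as the normalised log-target.

## Appendix: Proof of technical lemmas

### A.1. Proof of Lemma 1

The function $w=\pi_d^{\zeta_t}$ has norm one in $L^2(dx)$. Let $\nu_{d,t}$ be the law of $|p|^2/(2s^2)$ when $p$ has density $|\hat w(p)|^2$, where $\hat w$ is the unitary Fourier transform. For any fixed $\ell>0$ and $\lambda=\ell/s$,
$$\int e^{-\ell^2r}\nu_{d,t}(dr)=\int\bar w\,\mathcal K_\lambda w\,dx=\mathbb E[e^{\zeta_t\Omega_d}]\to e^{-\ell^2r_t}.$$
The limit follows from Assumption 1, since $e^{\zeta_t\Omega_d}$ is bounded in $L^2$.

By the continuity theorem for Laplace transforms, $\nu_{d,t}$ converges weakly to the point mass at $r_t$. So, for $\lambda=\ell_d/s$,
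$$\|\mathcal K_\lambda w-e^{-\ell^2r_t}w\|_{L^2(dx)}^2=\int(e^{-\ell_d^2r}-e^{-\ell^2r_t})^2\,\nu_{d,t}(dr)\to0.$$
Where $\pi_d>0$, the ratio $\mathcal K_\lambda w/w$ equals $\mathbb E[e^{\zeta_t\Omega_d}\mid X=x]$. This proves the first claim.

By Fourier inversion, every $b\in C_c^\infty(\mathbb R)$ can be written as $b(\omega)=\int\tilde b(t)e^{\zeta_t\omega}dt$ with $\tilde b$ integrable. Dominated convergence gives $\mathbb E[b(\Omega_d)\mid X]\to\mathbb E[b(\Omega)]$ in $L^2$. The limit law is a probability measure, so the second claim follows. ∎

### A.2. Proof of Lemma 2

For (1), choose a bounded Lipschitz function $H^\circ$ of $u$ and finitely many coordinates, with $\|H-H^\circ\|_{L^1}\le\varepsilon$. By (4.1), the expectation is at most
$$\|H_d-H^\circ\|_{L^1}+\mathbb E|H^\circ(Y,U')-H^\circ(X,U')|+\varepsilon\le2\varepsilon+o(1).$$

For (2), let $\Omega_d^n$ be $\Omega_d$ with $Z_1,\dots,Z_n$ set to zero. Then
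$$\mathbb E|e^{\Omega_d}-e^{\Omega_d^n}|\le\lambda\sum_{i\le n}\|\partial_i\pi_d\|_{L^1(dx)}=\lambda\sum_{i\le n}\mathbb E|\beta_i^{(d)}|\to0.$$
As $\Omega_d$ is bounded in probability, $\Omega_d-\Omega_d^n\to0$ in probability. Put
$$\widehat B_d=\chi(|\Omega_d^n|/K)\big\{\xi(X,U)\wedge e^{\Omega_d^n}\xi(X,U')\big\}.$$

By Assumption 3(a) and part (1), $B_d-\widehat B_d\to0$ in probability. The difference is dominated by $\xi_d(X,U)+\xi(X,U)$, which is uniformly integrable and independent of $Z$. This gives the first limit.

Finally, $\mathbb E[\widehat B_d\mid X]=\mathbb E[b_K(X,\Omega_d^n)\mid X]$. The functions $b_K(x,\cdot)$ are uniformly bounded and uniformly Lipschitz, so Lemma 1 gives the second limit. ∎

### A.3. Proof of Lemma 3

If $\iota_d(x)\ge2c$, then $\{u:\xi_d(x,u)\ge c\}$ has measure at least $c$. Quantile functions are nondecreasing, so $\xi_d(x,u)\ge c$ for all $u>1-c$.

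Let $T=s\{\bar F(Y)-F(X,U)\}$, which is the average of $G$ over $U'\in(1-c,1)$. By Jensen's inequality and (4.3),
$$\mathbb E\big[(1\wedge e^{\Omega_d})(1\wedge\xi_d(X,U))\,T^2;\ \iota_d(Y)\ge2c\big]\le2c^{-2}\mathcal E_d(F).$$
In turn, $\bar G$ is the average of $T$ over $U\in(1-c,1)$. Hence
$$\mathbb E\big[(1\wedge e^{\Omega_d})\,\bar G^2;\ \iota_d(X)\ge2c,\ \iota_d(Y)\ge2c\big]\le2c^{-4}\mathcal E_d(F).$$
The lemma follows because $\Theta(X,U)=\bar G-T$. ∎

### A.4. Proof of Lemma 4

*Closability.* Since $\beta_i\in L^2(\pi)$, the weak gradient (4.7) is a closed operator extending the gradient on $\mathcal C$.

By Assumption 3, $\iota(x)=\int1\wedge\xi(x,u)\,du$ is a.e. bounded away from zero on each set $\{\rho\le R\}$. As in (4.3), $h\ge J_0(\ell)\,\iota^2$, so the same is true of $h$.

The functions $\chi(\rho_d/R)\in\mathcal C$ and their gradients converge boundedly and a.s. as $d\to\infty$. With $\chi_R=\chi(\rho/R)$, it follows that $\chi_R\varphi\in\mathcal W$ for $\varphi\in\mathcal C$, with gradient $\chi_R\nabla\varphi+\varphi\nabla\chi_R$ and with $\nabla\chi_R$ bounded.

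Suppose that $\varphi_j\to0$ and $\sqrt h\,\nabla\varphi_j\to N$ in $L^2$. Then $\nabla(\chi_R\varphi_j)\to\chi_RN/\sqrt h$ in $L^2$. Closedness forces $\chi_RN=0$ for every $R$, so $N=0$.

*Reduction to finite dimension.* Since $h\le\ell^2$, it suffices to approximate a bounded $F\in\mathcal W$ and its gradient in $L^2(\pi)$ by elements of $\mathcal C$ and their gradients.

Let the subscript $n$ denote conditioning on $X_{1:n}$, and put $F_n=\mathbb E_nF$. Testing (4.7) with functions of $x_{1:n}$ gives, in the sense of distributions,
$$\nabla(F_n\pi_n)=(N_n+F_n\beta^{(n)})\pi_n,\qquad N_n=\mathbb E_n[\nabla_{1:n}F]+\operatorname{Cov}_n(F,\beta_{1:n}).\tag{A.1}$$
We have $|\operatorname{Cov}_n(F,\beta_{1:n})|^2\le\Gamma_n\operatorname{Var}_n(F)$. Here $\operatorname{Var}_n(F)$ is bounded and tends to zero in probability, while $\Gamma_n$ is uniformly integrable. The covariance term therefore tends to zero in $L^2$. By martingale convergence, $F_n\to F$ and $N_n\to\nabla F$ in $L^2$.

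*Smoothing.* Fix $n$, and let $Y_\varepsilon=X_{1:n}+\varepsilon Z_{1:n}$. For every $H\in L^2(\pi_n)$ we have $\mathbb E[H(X)\mid Y_\varepsilon]\to H(X)$ in $L^2$ as $\varepsilon\to0$. This is clear for bounded Lipschitz $H$ and extends by density.

The function
$$F^\varepsilon(y)=\mathbb E[F_n(X)\mid Y_\varepsilon=y]=\frac{\mathcal K_\varepsilon(F_n\pi_n)(y)}{\mathcal K_\varepsilon\pi_n(y)}$$
is bounded and smooth. By (A.1),
$$\nabla F^\varepsilon(Y_\varepsilon)=\mathbb E[N_n+F_n\beta^{(n)}\mid Y_\varepsilon]-\mathbb E[F_n\mid Y_\varepsilon]\,\mathbb E[\beta^{(n)}\mid Y_\varepsilon].$$
Since $F_n$ is bounded, this converges in $L^2$ to $N_n(X)$.

Finally, let $\varphi_\varepsilon=\mathcal K_\varepsilon F^\varepsilon\in\mathcal C$. Then $\varphi_\varepsilon(X)=\mathbb E[F^\varepsilon(Y_\varepsilon)\mid X]$ and $\nabla\varphi_\varepsilon(X)=\mathbb E[\nabla F^\varepsilon(Y_\varepsilon)\mid X]$. These converge in $L^2$ to $F_n(X)$ and $N_n(X)$ respectively. ∎
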